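# BACKWARD STABILITY OF THE NULL SPACE METHOD FOR THE EQUALITY CONSTRAINED LEAST SQUARES PROBLEM UNDER ROW AND COLUMN SCALINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Cox and Higham proved that the null space method for minimizing $\|b-Ax\|_2$ subject to $Bx=d$ is stable in a mixed forward/backward, normwise sense. We strengthen their theorem in two ways. First, their three versions of the method are backward stable, with $b$ and $d$ unperturbed and with a row-wise small perturbation of $B$. Second, we give a deterministic version whose backward errors respect any prescribed row and column scaling of $A$ and, at the same time, any other row and column scaling of $B$. Again $b$ and $d$ are unperturbed, and the bounds contain no growth factor or condition number. The results assume that there is no breakdown, overflow or underflow, and that the unit roundoff is below an inverse polynomial in the dimensions. The second result also assumes a backward stable singular value decomposition (SVD). Under a stronger polynomial restriction on the unit roundoff, and with the usual operation count for the SVD, the new version has the same order of cost as the standard ones.

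*Key words:* Constrained least squares problem, null space method, backward stability, columnwise backward error, scaling, growth factor

*AMS subject classification:* 65F20, 65G50

## 1 The LSE problem.

Given $A\in\mathbb{R}^{m\times n}$ and $B\in\mathbb{R}^{p\times n}$ with $m+p\ge n\ge p$, the equality constrained least squares problem is

$$\text{LSE}:\qquad \min_{Bx=d}\|b-Ax\|_2. \tag{1.1}$$

It has exactly one solution when

$$\operatorname{rank}(B)=p,\qquad \operatorname{null}(A)\cap\operatorname{null}(B)=\{0\}. \tag{1.2}$$

We ask for which perturbations a computed vector $\widehat x$ is an exact minimizer of

$$\min\{\,\|b-(A+\Delta A)x\|_2 : (B+\Delta B)x=d\,\}, \tag{1.3}$$

in which the right-hand sides are the given ones.

Improving on Galligani and Laratta [7], Cox and Higham [3, Thms. 3.1, 3.4] showed that the null space method returns a vector *close to* the solution of a problem with normwise small changes in $A$, $B$ and $b$. To make $\widehat x$ itself a solution they changed $b$ and $d$ by amounts of order $u\|A\|_F\|\widehat x\|_2$ and $u\|B\|_F\|\widehat x\|_2$, where $u$ is the unit roundoff [3, Thm. 3.2]. As they pointed out, this falls short of backward stability. Later work includes a posteriori backward error bounds [4] and a normwise analysis of iterative refinement based on the method [8].

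Normwise bounds say little about small rows or columns. Row-wise bounds are known for pivoted Householder QR factorization [2, 13], and for the LSE problem solved by weighted QR factorization or elimination [5, 10]. They contain growth factors whose a priori bounds are exponential in $n$. Without constraints, columnwise stability follows from normwise stability by equilibrating the columns; see, for example, [6, Chap. 21]. That argument fails for (1.1), because one scaling of the variables cannot in general equilibrate both $A$ and $B$.

We first show that the methods of [3], unchanged, satisfy (1.3) with $\Delta A$ normwise small and $\Delta B$ row-wise small (Theorem 3.2). Our main result, Theorem 3.6, concerns a null space method with differently chosen orthogonal transformations. Given positive vectors such that

$$|A|\le f_Ag_A^T,\qquad |B|\le f_Bg_B^T, \tag{1.4}$$

where inequalities hold entrywise, it produces a solution of (1.3) with

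$$|\Delta A|\le\epsilon' f_Ag_A^T,\qquad |\Delta B|\le\epsilon' f_Bg_B^T. \tag{1.5}$$

Here $\epsilon'$ is $u$ times a polynomial in the dimensions, and no relation between the four vectors is required. In particular, if $A$ has no zero column, the method can be made columnwise backward stable in $A$ and $B$ separately. We know of no earlier bound of the form (1.5) for the LSE problem. Both theorems require a computation that finishes without overflow or underflow and a unit roundoff below an inverse polynomial in the dimensions. The second also requires a backward stable SVD.

Section 2 gives the algorithms and Section 3 their error analysis. Section 4 deduces a forward error bound that is invariant under scaling, and Section 5 bounds the cost.

## 2 The null space method.

Let $Q$ be orthogonal with $BQ=[\,S\ \ 0\,]$, where $S$ is $p\times p$, and partition $AQ=[\,W_1\ \ W_2\,]$ conformably. The solution of (1.1) is given by

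$$Sy_1=d,\qquad y_2=\arg\min_z\|(b-W_1y_1)-W_2z\|_2,\qquad x=Q\begin{bmatrix}y_1\\y_2\end{bmatrix}. \tag{2.1}$$

The three methods in [3] obtain $Q$ from the Householder QR factorization of $B^T$. The *GQR method*, on which the LAPACK driver is based, triangularizes all of $AQ$. *Method 2* triangularizes only $W_2$. *Method 3* does the same, but evaluates $W_1y_1$ as $A(Q[\,y_1^T\ \ 0\,]^T)$. We take all products of reflectors to be stored and applied in factored form.

The reflector that maps $z\ne0$ to a multiple of $e_1$ is

$$H=I-vv^T,\qquad v=\frac{z+\operatorname{sign}(z_1)\|z\|_2e_1}{\big(\|z\|_2(\|z\|_2+|z_1|)\big)^{1/2}},\qquad \|v\|_2^2=2, \tag{2.2}$$

with $\operatorname{sign}(0)=1$. A reflector acting on a subset of the rows is obtained by padding $v$ with zeros.

Our version keeps (2.1) but replaces both QR factorizations. A *reduction* of $C\in\mathbb{R}^{N\times q}$, $N\ge q$, is a sequence of *active matrices* $Z_0=C,Z_1,\dots,Z_J$, each obtained from the preceding one by one of three moves:

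* a *rotation*: $Z_{j+1}=Z_jV$ with $V$ orthogonal;
* a *reflection*: $Z_{j+1}=HZ_j$;
* a *deflation*: $Z_j=\begin{bmatrix}z_{11}&t^T\\0&Z_{j+1}\end{bmatrix}$ with $z_{11}\neq0$.

There are at most $q$ rotations, at most $2q$ reflections and exactly $q$ deflations, and $Z_J$ has no columns. Rows keep their original numbers throughout.

A reduction solves two problems, as shown in Table 2.1. For $\min_y\|h-Cy\|_2$ we pass forward through the moves and then backward, starting the backward pass with an empty $y$. For $C^Tx=d$ we pass forward and collect the numbers $\xi$ in $y_1\in\mathbb{R}^q$. The solutions are then the vectors $Q[\,y_1^T\ \ z^T\,]^T$, where $Q$ is the product, from left to right, of the reflectors in the reflection moves, each padded to order $N$.

Table 2.1: Solving with a reduction.

| Move | Least squares, forward | Least squares, backward | $C^Tx=d$, forward |
|---|---|---|---|
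| Rotation | no change | $y\leftarrow Vy$ | $d\leftarrow V^Td$ |
| Reflection | $h\leftarrow Hh$ | no change | no change |
| Deflation | remove the first entry $\zeta$ of $h$ | prepend $(\zeta-t^Ty)/z_{11}$ to $y$ | remove the first entry $\zeta$ of $d$; $\xi=\zeta/z_{11}$; $d\leftarrow d-\xi t$ |

The following reduction is designed to keep small rows small.

ALGORITHM 2.1. Let $\tau=1/(10q\sqrt N)$. Sort the rows of $C$ so that their computed 2-norms satisfy $\omega_1\ge\dots\ge\omega_N$, and call every row *light*. For $k=1,\dots,q$ carry out the following. Here $Z=[\,c\ \ Z'\,]$ is the current active matrix, $\sigma=\|c\|_2$ and $\nu=\|Z\|_F$. The algorithm breaks down if $Z=0$.

1. Test whether
$$\nu\le2\sqrt q\,\sigma\quad\text{and}\quad\|Z'^Tc\|_2\le\sigma^2/(2\sqrt q). \tag{2.3}$$
If the test fails, apply the following rotation, called a *refresh*.
   * For $l=1,2,\dots$, choose the row of largest norm in columns $l,l+1,\dots$, and annihilate its entries beyond column $l$ by a reflector applied to those columns from the right. Stop at the first $l=w$ for which the columns beyond $w$ have Frobenius norm at most $\tau\nu$. All norms are computed afresh.
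   * Write the result as $[\,X\ \ X'\,]$, where $X$ has $w$ columns. Multiply $X$ by its matrix of right singular vectors, ordered by decreasing singular value.
2. Mark as *heavy*, permanently, every active row with $\omega_i>\tau\nu$.
3. Annihilate the heavy entries of $c$ below row $k$ by a reflector acting on the heavy rows.
4. Annihilate the light entries of the first column by a reflector acting on row $k$ and the light rows. Deflate.

We will see that row $k$ is always heavy after part 2. The test makes the pivot column nearly orthogonal to the others. Part 3 then makes the pivot row nearly a multiple of $e_1^T$, so part 4 barely changes the remaining entries of the light rows.

ALGORITHM 2.2. Let $D\in\mathbb{R}^{n\times n}$ and $R\in\mathbb{R}^{p\times p}$ be diagonal, with powers of 2 on the diagonal.

1. Replace $A$, $B$, $d$ by $AD$, $RBD$, $Rd$.
2. Reduce $B^T$ by Algorithm 2.1, ordering the variables according to its sort. Obtain $Q$ and $y_1$ from Table 2.1.
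3. Form $[\,W_1\ \ W_2\,]=AQ$ and $h=b-W_1y_1$.
4. Reduce $W_2$ by Algorithm 2.1, ordering $h$ accordingly. Obtain $y_2=\arg\min_z\|h-W_2z\|_2$ from Table 2.1.
5. Form $Q[\,y_1^T\ \ y_2^T\,]^T$, restore the order of the variables, and multiply by $D$.

A reduction of a matrix with no columns is skipped.

## 3 Error analysis.

We assume binary arithmetic satisfying the standard model [11, Sec. 2.2], square roots included, with no overflow or underflow. We write $\widetilde\gamma_k=cku/(1-cku)$ for an unspecified absolute constant $c$. In this section and in Section 5, $O(\cdot)$ hides only absolute constants, and $c_0>0$ is a sufficiently small absolute constant.

We begin with the methods of [3]. The LSE problem is invariant under nonsingular changes of variables, and under multiplication of $[\,A\ \ b\,]$ by a nonzero multiple of an orthogonal matrix. This lets us move errors in $x$ and $b$ into the matrices. Gu [9] obtained conclusions of this kind for unconstrained problems.

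LEMMA 3.1. *Let $\overline x$ solve the LSE problem with data $(A',b',B',d)$. Suppose that $\|\widehat x-\overline x\|_2\le\epsilon_1\|\overline x\|_2$ and $\|b'-b\|_2\le\epsilon_2\|b\|_2$, where $\epsilon_1,\epsilon_2<1$. Then $\widehat x$ solves the problem with data $(GA'T,b,B'T,d)$ for some $T$ and $G$ with*

$$\|T-I\|_2\le\frac{\epsilon_1}{1-\epsilon_1},\qquad\|G-I\|_2\le\frac{\epsilon_2}{1-\epsilon_2}.$$

PROOF. Let $T^{-1}=I+(\widehat x-\overline x)\overline x^T/\|\overline x\|_2^2$, or $T=I$ if $\overline x=0$. Then $T\widehat x=\overline x$ and the first bound holds.

If $b=0$ take $G=I$. Otherwise let $G$ be $\|b\|_2/\|b'\|_2$ times the plane rotation taking the direction of $b'$ to that of $b$, so that $Gb'=b$. On the plane of rotation $G-I$ multiplies all lengths by $\|b-b'\|_2/\|b'\|_2$. On the orthogonal complement it multiplies them by $\big|\|b\|_2-\|b'\|_2\big|/\|b'\|_2$, which is no larger. This gives the second bound.

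Finally, $\|b-GA'Tx\|_2=\|G\|_2\|b'-A'Tx\|_2$ for all $x$, so the new problem is the old one in the variable $Tx$. □

THEOREM 3.2. *Suppose that $n(m+p)u\le c_0$ and that the GQR method, Method 2 or Method 3 runs to completion. Then the computed $\widehat x$ solves* (1.3) *with*

$$\|\Delta A\|_F\le\widetilde\gamma_{n(m+p)}\|A\|_F,\qquad\|\Delta B(i,:)\|_2\le\widetilde\gamma_{np}\|B(i,:)\|_2,\quad i=1,\dots,p.$$

PROOF. By [3, Thms. 3.1, 3.4] there is a solution $\overline x$ for data $(A+\Delta A_0,b+\Delta b,B+\Delta B_0,d)$ with

$$\|\widehat x-\overline x\|_2\le\widetilde\gamma_{np}\|\overline x\|_2,\quad\|\Delta b\|_2\le\widetilde\gamma_{n(m+p)}\|b\|_2,\quad\|\Delta A_0\|_F\le\widetilde\gamma_{n(m+p)}\|A\|_F.$$

In the proofs of those theorems,

$$\Delta B_0=\Delta B_1+[\,\Delta S\ \ 0\,]\widetilde Q^T,\qquad(B+\Delta B_1)\widetilde Q=[\,\widehat S\ \ 0\,],\qquad(\widehat S+\Delta S)\widehat y_1=d,$$

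where $\widetilde Q=[\,\widetilde Q_1\ \ \widetilde Q_2\,]$ is orthogonal. As noted in [3], the same holds for Method 3. Indeed its computed value of $W_1y_1$ is $(A\widetilde Q_1+F)\widehat y_1$ with $\|F\|_F\le\widetilde\gamma_{np}\|A\|_F$, just as in Method 2.

Householder QR factorization of $B^T$ gives $\|\Delta B_1(i,:)\|_2\le\widetilde\gamma_{np}\|B(i,:)\|_2$ [11, Thm. 19.4], and substitution gives $|\Delta S|\le\widetilde\gamma_p|\widehat S|$ [11, Thm. 8.5]. Hence $\|\Delta B_0(i,:)\|_2\le\widetilde\gamma_{np}\|B(i,:)\|_2$. Lemma 3.1 now yields the result with

$$\Delta A=G(A+\Delta A_0)T-A,\qquad\Delta B=\Delta B_0T+B(T-I).\qquad\square$$

These methods are not columnwise stable. Take

$$A=I_2,\qquad b=e_1,\qquad B=[\,\delta\ \ 1\,],\qquad d=0,\qquad0<\delta\le u/2, \tag{3.1}$$

whose solution is $(1,-\delta)^T/(1+\delta^2)$. With rounding to nearest, the computed Householder vector for $B^T$ is $(1,1)^T$. Since $\widehat y_1=0$, we get $\widehat x_2=0$, while $\widehat x_1=1+O(u)$. The equation $(B+\Delta B)\widehat x=0$ then forces $\Delta B(1,1)=-\delta$, a relative change of 1 in the first column. This happens although the columns of both $A$ and $[\,A^T\ \ B^T\,]^T$ are well scaled.

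We turn to Algorithm 2.2. Let $\eta\ge(m+n^2)u$ be such that, for each input $X$, the SVD routine returns $\widehat V$ with

$$\|\widehat V-V\|_2\le\eta,\qquad(X+F)V=U\Sigma,\qquad\|F\|_F\le\eta\|X\|_F. \tag{3.2}$$

Here $V$ is orthogonal, $U$ has orthonormal columns and $\Sigma=\operatorname{diag}(s_i)$ with $s_1\ge\dots\ge s_w\ge0$. This is the usual normwise stability property, in which $\eta$ is $u$ times a modest polynomial in the dimensions [1, Sec. 4.9]. In statements about a general $N\times q$ matrix we assume (3.2) and $(N+q^2)u=O(\eta)$.

For a vector $v$ with $\|v\|_2^2\in\{0,2\}$ define

$$\Gamma=I+|v||v|^T,\qquad\mathcal E(\delta)=\{E:|E|\le\delta\Gamma\}.$$

Then $|I-vv^T|\le\Gamma$, $\Gamma^2\le4\Gamma$ and $\|\Gamma\|_2\le3$. For small $\delta$, therefore, transposition, multiplication and inversion (by the Neumann series) take matrices in $I+\mathcal E(\delta)$ to matrices in $I+\mathcal E(O(\delta))$. Also, any vector $s$ with $|s|\le\delta\Gamma|z|$ equals $Ez$ for some $E\in\mathcal E(\delta)$, constructed one row at a time.

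By [11, Lemma 19.1 and the proof of Lemma 19.2], the error in applying a computed reflector to $z\in\mathbb{R}^N$ is at most $\widetilde\gamma_N\Gamma|z|$. Thus

$$fl(Hz)=(H+E)z,\qquad E\in\mathcal E(O(\eta)), \tag{3.3}$$

where $H$ is the exact reflector (2.2) for the floating point vector that defines it. This also covers the defining vector itself, whose annihilated entries are set to zero, since for that vector $|v_1||v|^T|z|\ge\|z\|_2$.

A refresh consists of at most $q$ reflectors of order at most $q$ and one product with $\widehat V$. By (3.2) and [11, Lemma 19.3], it acts on each row, and on the vectors in Table 2.1, as a fixed orthogonal matrix with normwise relative error $O(\eta)$.

From now on $Z_j$ denotes a computed active matrix and $\nu_j=\|Z_j\|_F$. Every move satisfies $\nu_{j+1}\le(1+O(\eta))\nu_j$. If $q^2\eta\le c_0$ it follows that

$$\nu_{j'}\le1.01\,\nu_j\qquad(j'\ge j). \tag{3.4}$$

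Call a computed reduction *$K$-graded* if, for all $j$ and all active rows $i$,

$$\|Z_j(i,:)\|_2\le K\omega_i,\qquad\text{and}\qquad|v_i|\,\nu_j\le K\omega_i\ \text{ if } I-vv^T \text{ is applied to }Z_j. \tag{3.5}$$

Inequalities of this type underlie the analyses of Powell and Reid [13] and of Cox and Higham [2], where $K$ contains a growth factor. For Algorithm 2.1 it depends only on the dimensions.

LEMMA 3.3. *If $q^2\eta\le c_0$ and no active matrix with at least one column is zero, then Algorithm 2.1 produces a $K$-graded reduction with $K=20q\sqrt N$.*

PROOF. We first show that after part 1 of every step,

$$\nu\le2.01\sqrt q\,\sigma,\qquad\|Z'^Tc\|_2\le0.51\,\sigma^2/\sqrt q. \tag{3.6}$$

If the computed test is passed this is clear, since norms are computed with relative error $O(\eta)$ and $Z'^Tc$ with error $O(\eta)\sigma\nu$. Otherwise the refresh turns a matrix of norm $\nu$ into

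$$[\,U\Sigma\ \ X'\,]+F,\qquad\|X'\|_F\le1.01\tau\nu,\qquad\|F\|_F=O(\eta)\nu. \tag{3.7}$$

Since $\tau\le0.1$, we have $s_1\ge0.99\nu/\sqrt q$. Moreover $\sigma=s_1+O(\eta)\nu$ and

$$\|Z'^Tc\|_2\le1.01\tau\nu s_1+O(\eta)\nu^2\le0.11\,\sigma^2/\sqrt q.$$

So (3.6) holds in this case too.

Next we prove by induction that each step multiplies the norm of a light row by at most $(1+1/q)^{1/2}+O(\sqrt q\,\eta)$. Since $e^{1/2}<2$, this keeps the norm of each light row $i$ at most $2\omega_i$. A refresh contributes only a factor $1+O(\eta)$, so consider step $k$ after part 2. Let the subscripts $\mathrm h$ and $\mathrm l$ select the heavy and light rows. By the induction hypothesis and (3.6),

$$\|Z_{\mathrm l}\|_F\le2.1\sqrt N\tau\nu=0.21\,\nu/q\le0.43\,\sigma/\sqrt q.$$

Hence some active row is heavy. As the $\omega_i$ are sorted, row $k$ is heavy. Furthermore,

$$\|c_{\mathrm h}\|_2\ge0.9\sigma,\qquad\|Z_{\mathrm l}'^Tc_{\mathrm l}\|_2\le\tfrac12\|Z_{\mathrm l}\|_F^2\le0.1\,\sigma^2/q.$$

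In exact arithmetic part 3 would make row $k$ equal to $\pm c_{\mathrm h}^TZ_{\mathrm h}/\|c_{\mathrm h}\|_2$. The computed row $[\,\alpha\ \ a^T\,]$ therefore satisfies $|\alpha|=(1+O(\eta))\|c_{\mathrm h}\|_2$ and

$$\|a\|_2\le\frac{\|Z'^Tc\|_2+\|Z_{\mathrm l}'^Tc_{\mathrm l}\|_2}{0.9\sigma}+O(\eta)\nu\le0.7\,\sigma/\sqrt q.$$

The reflector in part 4 is defined by $[\,\alpha\ \ c_{\mathrm l}^T\,]^T$, whose norm is $\widetilde\sigma=(1+O(\eta))\sigma$. By (2.2), its exact application replaces $Z'(i,:)$, for light $i$, by $Z'(i,:)-c_ig^T$, where

$$g=\frac{\operatorname{sign}(\alpha)(|\alpha|+\widetilde\sigma)a+Z_{\mathrm l}'^Tc_{\mathrm l}}{\widetilde\sigma(\widetilde\sigma+|\alpha|)},\qquad\|g\|_2\le\frac{\|a\|_2}{\widetilde\sigma}+\frac{\|Z_{\mathrm l}'^Tc_{\mathrm l}\|_2}{\widetilde\sigma^2}\le\frac1{\sqrt q}.$$

By the Cauchy–Schwarz inequality the new row has norm at most $(1+1/q)^{1/2}\|Z(i,:)\|_2$. For this reflector,

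$$|v_i|\,\nu\le|c_i|\,\nu/\widetilde\sigma\le2.1\sqrt q\,\|Z(i,:)\|_2. \tag{3.8}$$

So by (3.3) the rounding error in the row is $O(\sqrt q\,\eta)\|Z(i,:)\|_2$. This completes the induction.

For light rows, (3.5) follows from the bound $2\omega_i$, from (3.8), and from the fact that $v_i=0$ in part 3. Once row $i$ is heavy, (3.4) gives $\nu_j\le1.02\,\omega_i/\tau$ at all later times. Since $\|Z_j(i,:)\|_2\le\nu_j$ and $|v_i|\le\sqrt2$, (3.5) holds with $K=2/\tau$. □

The matrix $G$ of Lemma 3.1 mixes large and small rows, so we need another way to remove errors in the right-hand side. The next lemma provides one. Its purpose resembles that of the normwise symmetrization lemma of Kiełbasiński and Schwetlick [11, Lemma 20.6], but it preserves the structure in (3.3) and makes no assumption on the matrix.

LEMMA 3.4. *Let $E\in\mathcal E(\delta)$, with $\delta$ below a suitable absolute constant, and let $y$ minimize $\|(I+E)h-Yz\|_2$ over $z$. Then $y$ minimizes $\|h-\widetilde Yz\|_2$, where*

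$$\widetilde Y=Y+E_1Y\Pi+E_2Y(I-\Pi),\qquad E_1,E_2\in\mathcal E(O(\delta)),$$

*and $\Pi$ is the orthogonal projector onto the span of $y$.*

PROOF. Put $X=(I+E)^{-1}Y$, $a=Xy$, $r=h-a$ and $I+E_0=(I+E)^T(I+E)$. Then $E_0\in\mathcal E(\delta_0)$ with $\delta_0=O(\delta)$, and the normal equations read

$$X^T(I+E_0)r=0. \tag{3.9}$$

Let $\mu=|a|^T|r|$, $\alpha=|v|^T|a|$ and $\beta=|v|^T|r|$. Multiplying (3.9) by $y^T$ gives

$$|a^Tr|\le\delta_0(\mu+\alpha\beta). \tag{3.10}$$

We will find a vector $s$, small relative to both $a$ and $r$, such that $a+s$ and $r-s$ are orthogonal. Define

$$g=\min(\Gamma|a|,\Gamma|r|)\ \text{ entrywise},\qquad\varphi=g^T|r-a|.$$

If $a_ir_i<0$ then $g_i|r_i-a_i|\ge\min(|a_i|,|r_i|)(|a_i|+|r_i|)\ge|a_ir_i|$. Summing over these $i$ gives

$$\varphi\ge(\mu-a^Tr)/2.$$

For all $i$ we have $g_i\ge|v_i|\min(\alpha,\beta)$ and $|r_i-a_i|\ge|a_i|+|r_i|-2|a_ir_i|^{1/2}$. The Cauchy–Schwarz inequality then gives

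$$\varphi\ge\min(\alpha,\beta)\big(\alpha+\beta-2\sqrt{2\mu}\,\big)\ge\alpha\beta-2\sqrt{2\mu\alpha\beta}\ge\tfrac12\alpha\beta-4\mu.$$

Together these two bounds imply $\mu+\alpha\beta\le20\varphi+9|a^Tr|$. If $\delta_0\le1/18$, (3.10) yields $\mu+\alpha\beta\le40\varphi$. Hence

$$|a^Tr|\le40\delta_0\varphi,\qquad\|g\|_2^2\le|a|^T\Gamma^2|r|\le4(\mu+\alpha\beta)\le160\varphi.$$

Set $s_i=\theta g_i\operatorname{sign}(r_i-a_i)$. Then

$$(a+s)^T(r-s)=a^Tr+\theta\varphi-\theta^2\|g\|_2^2.$$

This is nonpositive at $\theta=-80\delta_0$, and it is nonnegative at $\theta=80\delta_0$ provided $\delta_0\le1/25600$. Choose $\theta$ between these values so that it vanishes.

As $|s|\le80\delta_0g$, there are $G_1,G_2\in\mathcal E(80\delta_0)$ with $a+s=(I+G_1)a$ and $r-s=(I+G_2)r$. Define

$$\widetilde Y=(I+G_1)X\Pi+(I+G_2)^{-T}(I+E_0)X(I-\Pi),$$

which has the stated form. We have $\widetilde Yy=a+s$, so the residual is $r-s$. The columns of the first term are multiples of $a+s$ and so are orthogonal to $r-s$. The columns of the second are orthogonal to $r-s$ by (3.9). Thus $y$ satisfies the normal equations for $\widetilde Y$ and $h$. □

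We can now analyse the two processes in Table 2.1.

LEMMA 3.5. *Let a $K$-graded reduction of $C\in\mathbb{R}^{N\times q}$ be given, with $q^2\eta\le c_0$. Each of the following holds for some $\Delta C$ with $\|\Delta C(i,:)\|_2=O(q^2K\eta)\,\omega_i$ for all $i$.*

(a) *The computed least squares solution minimizes $\|h-(C+\Delta C)y\|_2$.*

(b) *Let $\widehat y_1$ be computed from $d$, let $\widehat y_2$ be any floating point vector of length $N-q$, and let $\widehat x=fl(Q[\,\widehat y_1^T\ \ \widehat y_2^T\,]^T)$. There is a matrix $M$ with $\|M-Q\|_2=O(q\eta)$ such that*

$$\widehat x=M\begin{bmatrix}\widehat y_1\\\widehat y_2\end{bmatrix},\qquad\{x:(C+\Delta C)^Tx=d\}=\left\{M\begin{bmatrix}\widehat y_1\\z\end{bmatrix}:z\in\mathbb{R}^{N-q}\right\}.$$

PROOF. For $\Delta$ of the same size as $Z_j$, let $\|\Delta\|_{(j)}$ be the least $\delta\ge0$ such that

$$\|\Delta\|_F\le\delta\nu_j,\qquad\|\Delta(i,:)\|_2\le\delta\,qK\omega_i\quad\text{for all }i.$$

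This is a norm on the matrices that vanish in the rows with $\omega_i=0$. It satisfies

$$\|Z_j\|_{(j)}\le1,\qquad\|\Delta T\|_{(j)}\le\|\Delta\|_{(j)}\|T\|_2,\qquad\|\Delta\|_{(j)}\le(1+O(\eta))\|\Delta\|_{(j+1)}, \tag{3.11}$$

where for a deflation the last $\Delta$ is bordered with zeros.

If $H=I-vv^T$ is applied to $Z_j$, then by (3.5) row $i$ of $|v||v|^T|\Delta|$ has norm at most $\sqrt2|v_i|\|\Delta\|_F\le\sqrt2K\omega_i\|\Delta\|_{(j)}$. Therefore

$$\|H\Delta\|_{(j)}\le(1+\sqrt2/q)\|\Delta\|_{(j)},\qquad\|E\Delta\|_{(j)}\le3\delta\|\Delta\|_{(j)}\quad\text{for }E\in\mathcal E(\delta). \tag{3.12}$$

In both parts we construct $Y_j=Z_j+\Delta_j$ for $j=J,J-1,\dots,0$, starting from the empty matrix, so that $\delta_j=\|\Delta_j\|_{(j)}$ satisfies

$$\delta_j\le(1+\sqrt2/q+O(\eta))\,\delta_{j+1}+O(\eta),\qquad\delta_J=0. \tag{3.13}$$

Since $J\le4q$, this gives $\delta_0=O(q\eta)$, which is the required bound for $\Delta C=\Delta_0$.

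For a rotation, $\|Z_{j+1}V^T-Z_j\|_{(j)}=O(\eta)$. For a reflection, $|Z_{j+1}-HZ_j|\le O(\eta)\Gamma|Z_j|$, and so $\|HZ_{j+1}-Z_j\|_{(j)}=O(\eta)$. Hence, by (3.11) and (3.12), the recurrence (3.13) holds if $Y_j$ is taken to be

$$Y_{j+1}V^T,\qquad HY_{j+1},\qquad\text{or}\qquad\begin{bmatrix}z_{11}&t^T\\0&Y_{j+1}\end{bmatrix}, \tag{3.14}$$

according to the move. It continues to hold if this matrix is changed by $O(\eta)(1+\delta_{j+1})$ in the norm $\|\cdot\|_{(j)}$. By (3.11) and (3.12), each change made below is of that size.

(a) Let $h_j$ and $y_j$ be the computed vectors associated with $Z_j$. We arrange that $y_j$ minimizes $\|h_j-Y_jz\|_2$.

For a rotation, $h_j=h_{j+1}$ and $y_j=(I+G)Vy_{j+1}$ with $\|G\|_2=O(\eta)$. Take $Y_j=Y_{j+1}V^T(I+G)^{-1}$, which is a change of variables.

For a reflection, $y_j=y_{j+1}$ and $h_{j+1}=(H+E)h_j$. Thus $y_j$ minimizes $\|(I+HE)h_j-HY_{j+1}z\|_2$, and $HE\in\mathcal E(O(\eta))$. Take for $Y_j$ the matrix that Lemma 3.4 produces from $HY_{j+1}$.

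For a deflation, the new entry $\xi$ of $y_j$ satisfies $\widetilde z_{11}\xi+\widetilde t^{\,T}y_{j+1}=\zeta$, where $\widetilde z_{11}$ and $\widetilde t$ differ from $z_{11}$ and $t$ by entrywise relative amounts $O(\eta)$. Use them in the first row of the third matrix in (3.14). The first residual is then zero and the norm of the others is minimal.

(b) Let $d_j$ be the computed right-hand sides and put $\mathcal X_j=\{x:Y_j^Tx=d_j\}$, so that $\mathcal X_J=\mathbb{R}^{N-q}$. In forming $\widehat x$, each reflector acts as a matrix $H+E$ as in (3.3). Let $M$ be the product of these matrices, padded to order $N$. Then the formula for $\widehat x$ holds and $\|M-Q\|_2=O(q\eta)$.

For a rotation, $d_{j+1}=V^T(I+G)d_j$ with $\|G\|_2=O(\eta)$. Take $Y_j=Y_{j+1}V^T(I+G)^{-T}$. Then $\mathcal X_j=\mathcal X_{j+1}$.

For a reflection, take the matrix $H+E$ that occurs in $M$ and put

$$Y_j=(H+E)^{-T}Y_{j+1}=(I+HE^T)^{-1}HY_{j+1}.$$

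The factor $(I+HE^T)^{-1}$ lies in $I+\mathcal E(O(\eta))$, and $\mathcal X_j=(H+E)\mathcal X_{j+1}$.

For a deflation, write $d_j=[\,\zeta\ \ d'^T\,]^T$. The computed quantities satisfy $\widetilde z_{11}\xi=\zeta$ and $d_{j+1}=(I+\Theta)(d'-\xi\widetilde t\,)$. Here $\Theta$ is diagonal with $\|\Theta\|_2\le u$, and $\widetilde z_{11}$ and $\widetilde t$ are entrywise relative perturbations of size $O(u)$. Take

$$Y_j=\begin{bmatrix}\widetilde z_{11}&\widetilde t^{\,T}\\0&Y_{j+1}(I+\Theta)^{-1}\end{bmatrix}.$$

Then $\mathcal X_j=\{\xi\}\times\mathcal X_{j+1}$. Composing these relations gives the stated description of $\mathcal X_0$. □

THEOREM 3.6. *Let $\eta\ge(m+n^2)u$ satisfy* (3.2) *and $n^2\eta\le c_0$. If Algorithm 2.2 runs to completion, with any choice of $D$ and $R$, then the computed $\widehat x$ solves* (1.3) *with*

$$\begin{aligned}\|\Delta A(i,:)D\|_2&\le\epsilon\,\|A(i,:)D\|_2,&&i=1,\dots,m,\\\|R\,\Delta B(:,j)\|_2&\le\epsilon\,\|R\,B(:,j)\|_2,&&j=1,\dots,n,\end{aligned}$$

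*where $\epsilon=O\big(n^3(m+n)^{1/2}\eta\big)$.*

PROOF. The scalings and permutations are exact, and the second inequality is unaffected by scaling the columns of $B$. We may therefore assume that $D$ and $R$ are identity matrices and that no sorting is needed.

Apply Lemmas 3.3 and 3.5(b) to $C=B^T$. They give $\Delta B$ with

$$\|\Delta B(:,j)\|_2=O(p^3n^{1/2}\eta)\|B(:,j)\|_2$$

and $M$ with $\|M-Q\|_2=O(p\eta)$. The solutions of $(B+\Delta B)x=d$ are the vectors $x(z)=M[\,\widehat y_1^T\ \ z^T\,]^T$, and $\widehat x=x(\widehat y_2)$.

The product $AQ$ is formed row by row, so

$$[\,\widehat W_1\ \ \widehat W_2\,]=(A+F)Q,\qquad\|F(i,:)\|_2=O(p\eta)\|A(i,:)\|_2.$$

The computed right-hand side is $\widehat h=(I+\Theta)h_0$, where

$$h_0=b-(\widehat W_1+F_1)\widehat y_1,\qquad|F_1|\le\widetilde\gamma_p|\widehat W_1|,$$

and $\Theta$ is diagonal with $\|\Theta\|_2\le u$. Apply Lemmas 3.3 and 3.5(a) to $\widehat W_2$, and then remove $\Theta$ by Lemma 3.4 with $v=0$. We find that $\widehat y_2$ minimizes $\|h_0-(\widehat W_2+F_2)z\|_2$, where

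$$\|F_2(i,:)\|_2=O\big((n-p)^3m^{1/2}\eta\big)\|\widehat W_2(i,:)\|_2.$$

Define $A+\Delta A=[\,\widehat W_1+F_1\ \ \ \widehat W_2+F_2\,]M^{-1}$. Then

$$b-(A+\Delta A)x(z)=h_0-(\widehat W_2+F_2)z\quad\text{for all }z,$$

so $\widehat x$ solves (1.3). Finally,

$$\Delta A=A(QM^{-1}-I)+\big(FQ+[\,F_1\ \ F_2\,]\big)M^{-1},$$

and the bound for each row follows. □

COROLLARY 3.7. *Make the assumptions of Theorem 3.6 and let $\epsilon'=2\sqrt n\,\epsilon$.*

(a) *Suppose that* (1.4) *holds with positive vectors, and choose $D$ and $R$ so that the entries of $Dg_A$ and $Rf_B$ lie in $[1,2)$. Then* (1.5) *holds.*

(b) *Suppose that $A$ has no zero column. Choose $R=I$, and choose $D$ so that the columns of $AD$ have norms in $[1,2)$. Then, for all $j$,*

$$\|\Delta A(:,j)\|_2\le\epsilon'\|A(:,j)\|_2,\qquad\|\Delta B(:,j)\|_2\le\epsilon\|B(:,j)\|_2.$$

PROOF. In (a) the theorem gives $|\Delta A(i,j)|D_{jj}\le2\sqrt n\,\epsilon f_A(i)$ and $R_{ii}|\Delta B(i,j)|\le2\sqrt p\,\epsilon g_B(j)$. Now use $D_{jj}^{-1}\le g_A(j)$ and $R_{ii}^{-1}\le f_B(i)$. In (b), summing over the rows gives $\|\Delta AD\|_F\le\epsilon\|AD\|_F\le\epsilon'$, and $D_{jj}^{-1}\le\|A(:,j)\|_2$. □

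Row-wise stability in both matrices is the case of (a) in which $g_A$ and $g_B$ are vectors of ones. Note that the algorithm needs only $g_A$ and $f_B$. The conclusion holds simultaneously for all $f_A$ and $g_B$ satisfying (1.4).

## 4 Perturbation theory.

Assume (1.2), let $x$ solve (1.1), and put

$$P=I-B^+B,\qquad B_A^+=(I-(AP)^+A)B^+,\qquad L=((AP)^TAP)^+.$$

Let $r=b-Ax$ and $\lambda=-(AB_A^+)^Tr$. By [3, eq. (4.10)], the solution of (1.3) satisfies, to first order in the perturbations,

$$\widehat x-x=-B_A^+\Delta Bx-(AP)^+\Delta Ax+L(\Delta B^T\lambda+\Delta A^Tr).$$

In the setting of Corollary 3.7(a) we may take absolute values and insert (1.5), obtaining

$$\begin{aligned}|\widehat x-x|\le\epsilon'\Big[&(g_B^T|x|)\,|B_A^+|f_B+(g_A^T|x|)\,|(AP)^+|f_A\\&+|L|\big((f_B^T|\lambda|)\,g_B+(f_A^T|r|)\,g_A\big)\Big]+O(\epsilon'^2).\end{aligned} \tag{4.1}$$

The constant in the second order term depends on the data.

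The first order term bounds each component separately and does not depend on the units of the variables or constraints. To see this, note that $[\,B_A^+\ \ (AP)^+\ \ {-L}\,]$ is the last block row of the inverse of the augmented matrix [3, Lemma 4.1]. Replace $(A,B,d)$ by $(AD_1,R_1BD_1,R_1d)$, with $D_1$ and $R_1$ positive diagonal. The three blocks become $D_1^{-1}B_A^+R_1^{-1}$, $D_1^{-1}(AP)^+$ and $-D_1^{-1}LD_1^{-1}$, and $\lambda$ becomes $R_1^{-1}\lambda$. If the vectors in (1.4) are scaled accordingly, the bracket in (4.1) is multiplied by $D_1^{-1}$, exactly as $x$ is.

For example (3.1), Algorithm 2.2 with $D=I$ and $R=1$ perturbs each entry of $B$ by a relative amount at most $\epsilon$. Hence $\widehat x_2=-\delta(1+O(\epsilon))\widehat x_1$ and $\widehat x_1=1+O(\epsilon)$, uniformly in $\delta$. Both components have small relative error, whereas the standard methods return $\widehat x_2=0$.

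## 5 Cost and practical remarks.

An SVD of the whole active matrix at every step would cost $O(Nq^3)$ operations. A refresh avoids this by first compressing the significant part of the matrix into $w$ columns. The compression is a truncated pivoted QR factorization of the transpose; Hough and Vavasis [12] use the full factorization for weighted least squares problems. We show that the widths $w$ have a small sum.

THEOREM 5.1. *Assume* (3.2) *and $N^2q^3\eta\le c_0$. In a completed floating point run of Algorithm 2.1, the widths of the refreshes sum to at most $16q$. Apart from the SVDs, the algorithm uses $O(Nq^2)$ arithmetic operations.*

PROOF. Consider a refresh of width $w$ at step $k$, begun at norm $\nu$ and ending with (3.7). The rounding errors of this and all later moves have total Frobenius norm at most $e=O(q\eta)\nu$. By hypothesis, $e=O(c_0)\tau^2\nu/N$.

We claim that the next refresh, if there is one, begins at norm at most $\nu/(2\sqrt N)$. Suppose that $l$ steps, $1\le l\le w$, have been completed without another refresh. Split $U\Sigma=[\,U_1\Sigma_1\ \ U_2\Sigma_2\,]$ after column $l$. Since the moves are orthogonal up to rounding, the columns of the active matrix $Z$ have the same inner products as those of

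$$(I-\Pi)\big([\,U_2\Sigma_2\ \ X'\,]+F_2\big). \tag{5.1}$$

Here $\Pi$ is the orthogonal projector onto the range of $U_1\Sigma_1+F_1$, and $\|[\,F_1\ \ F_2\,]\|_F\le e$.

Suppose that $l<w$ and $s_{l+1}\ge3\sqrt q\,\tau\nu$. Then

$$\|\Pi U_2\|_F\le\frac{\|F_1^TU_2\|_F}{s_l-e}\le\frac{2e}{s_l},$$

so (5.1) is within $3e$ of $[\,U_2\Sigma_2\ \ (I-\Pi)X'\,]$. Consequently $|\sigma-s_{l+1}|\le3e$, $\|Z\|_F\le1.5\sqrt q\,\sigma$ and

$$\|Z'^Tc\|_2\le1.01\tau\nu s_{l+1}+O(e\sqrt q\,s_{l+1})\le0.4\,\sigma^2/\sqrt q.$$

The computed test (2.3) is therefore passed. Thus no refresh occurs until all the columns with $s_i\ge3\sqrt q\,\tau\nu$ have been deflated. At that point (5.1) has norm at most $3q\tau\nu+1.01\tau\nu+e$. By (3.4), every later active matrix has norm at most $5q\tau\nu=\nu/(2\sqrt N)$. This proves the claim.

Next we show that a wide refresh is followed by many steps in which the norm stays fairly large. By the pivoting and stopping rules, $X$ contains, up to a row permutation, a triangular $w\times w$ submatrix whose diagonal entries have modulus at least $0.9\tau\nu/\sqrt N$. By the Cauchy–Binet formula, the product of the singular values of $X$ is at least $(0.9\tau\nu/\sqrt N)^w$. Each is at most $1.01\nu$, so the $\lceil w/2\rceil$th largest is at least $0.8\tau^2\nu/N$. The same lower bound holds for $[\,X\ \ X'\,]$.

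After $l<w/2$ steps, with or without further refreshes, $[\,X\ \ X'\,]$ is orthogonally equivalent, up to an error $e$, to the sum of a matrix of rank at most $l$ and the active matrix $Z$ bordered with zeros. The Eckart–Young theorem and $q\le N$ give

$$\|Z\|_F\ge\frac{0.8\tau^2\nu}{N}-e\ge\frac{\nu}{200q^2N^2}>\frac{\nu}{(2\sqrt N)^8}.$$

By the claim, the eighth subsequent refresh cannot yet have begun.

Let the refreshes occur at steps $k_1<k_2<\cdots$ with widths $w_1,w_2,\dots$, and put $k_i=q+1$ beyond the last one. The preceding argument, together with $w_i\le q+1-k_i$, shows that $w_i\le2(k_{i+8}-k_i)$. Summing gives $\sum_iw_i\le16q$. Apart from its SVD, a refresh costs $O(Nqw)$ operations, and the rest of each step costs $O(Nq)$. □

Suppose that an $N\times w$ SVD is charged the usual $O(Nw^2)$ operations and that $(m+n)^2n^3\eta\le c_0$. Then Algorithm 2.2 requires two sorts and

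$$O\big(np^2+mnp+m(n-p)^2\big)$$

operations, the same order as Method 2. The stronger restriction on $\eta$ is used only for this count. Under the hypotheses of Theorem 3.6 alone there are at most $n$ refreshes.

The analysis also covers a simpler method that needs no SVD. Replace Algorithm 2.1 by Householder QR factorization with the column and row pivoting of Powell and Reid [13]. Then $\nu\le1.01\sqrt q\,\sigma$, and (2.2) gives $|v_i|\le\sqrt{2N}|c_i|/\sigma$. The reduction is therefore $K$-graded with $K=2\sqrt{Nq}\,\rho$, where the growth factor $\rho\ge1$ bounds all the ratios $\|Z_j(i,:)\|_2/\omega_i$. Since Lemma 3.5 applies to any graded reduction, Theorem 3.6 and Corollary 3.7 hold for this method with $\epsilon$ multiplied by the larger of its two growth factors.

The polynomial in Theorem 3.6 is larger than those in Theorem 3.2. We do not claim that it is sharp, and we have not tested Algorithm 2.2 numerically. When a normwise bound for $A$ and a row-wise bound for $B$ suffice, Theorem 3.2 shows that the standard methods need no modification.
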